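# Obliviously Differentially Private Histograms Without Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Trusted processors allow differentially private data analysis without a trusted curator, as long as memory accesses do not betray the data. Allen, Ding, Kulkarni, Nori, Ohrimenko and Yekhanin formalized this requirement as *oblivious differential privacy*. Their main theorem gives an efficient histogram algorithm with the accuracy of the Laplace mechanism. Its proof encodes the noise as fake records and calls an oblivious shuffle. We give a short, self-contained proof of the theorem that uses neither. The algorithm computes the exact counts by merging padded hash tables and adds noise at the end. Its access pattern is analyzed by a union bound on bucket overflow.

## 1 Introduction

A trusted curator can release a private histogram by counting the records of each type and adding Laplace noise to the counts [4]. On a trusted processor, the counting itself is a problem. When the counters do not fit in private memory, the adversary sees which counter each record increments.

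Allen et al. [1] solve this problem by putting the noise into the database. They truncate, round and shift Laplace samples, insert that many fake records of each type, pad with dummy records, and shuffle obliviously before counting. Their proof then relates the distribution of the access pattern to that of the noisy histogram. The running time comes from a separate theorem on shuffling with small memory [11, 12], whose analysis uses queueing bounds and negative association. This suggests a question:

*Do we have to shuffle or sort a database in order to count its records privately?*

We do not. The histogram of a block of records can be stored in a hash table. Tables that share a hash function can be added bucket by bucket, in a fixed order. Each type occupies one cell however frequent it is, so skewed data does not overload any bucket. Our contributions are as follows.

- We prove the histogram theorem [1, Theorem 4.4] from first principles (§4). The only lemma needed says that no bucket overflows.
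- The output is exactly that of the Laplace mechanism, and the running time is $O(n\log n/\log\log n+k)$ for $n$ records and $k$ types. Unlike the bound in [1], this does not depend on $\epsilon$.
- The algorithm uses $O(\log^{3/2}n)$ words of private memory, within the polylogarithmic budget of [1, §3]. Appendix A lowers this to $O(\log n)$, which also covers the $\omega(\log n)$ figure in [1, Table 1].

**Related work.** The simplest earlier route to the theorem that we know has three stages.

1. Route the records to random buckets through a butterfly network, as in the bucket oblivious sort of Asharov et al. [3]. That sort builds on [5], and a multi-way version appears in [6].
2. Turn the routing into an oblivious shuffle.
3. Apply the fake-record argument of [1] (see also [9, 10]), or turn the shuffle into a sort and count by sorting ([2] and [1, Appendix B]).

Our bucket layout and overflow estimate are adapted from the first stage. Our observation is that this stage already solves the problem if destinations are hashes of types and equal types are added along the way.

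Hashing addresses and combining requests on a butterfly goes back at least to Ranade's emulation of shared memory [15]. The Rya system [8] also sums counts inside a butterfly to build oblivious histograms. It works with only a few trusted registers and obtains its routing labels by first sorting the keys. Charging a rare overflow to $\delta$, so that the answer stays correct, is a standard device; see [13, §3.1].

## 2 Preliminaries

We use two elementary tools. Logarithms are natural unless a base is shown.

### 2.1 Laplace Noise

Let $X=(X_1,\dots,X_k)$ have independent $\mathrm{Lap}(2/\epsilon)$ coordinates, so that its density is proportional to $e^{-\epsilon\|x\|_1/2}$. Then $\Pr[|X_i|>2u/\epsilon]=e^{-u}$ for $u\ge0$.

If $\|v-v'\|_1\le2$, the triangle inequality shows that the densities of $v+X$ and $v'+X$ are within a factor $e^\epsilon$ of each other [4]. Hence, for every measurable set $O$,

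$$\Pr[v+X\in O]\le e^\epsilon\Pr[v'+X\in O].\tag{1}$$

### 2.2 Polynomial Hashing

Let $q$ be a power of two, and identify the field $\mathbb F_q$ with $\{0,\dots,q-1\}$. Let $f$ be a uniformly random polynomial over $\mathbb F_q$ of degree less than $Z$. By interpolation, its values at any $Z$ distinct points are independent and uniform [16]. So are the residues of these values, read as integers, modulo any power of two that is at most $q$.

## 3 The Model and Oblivious Differential Privacy

We work in the model of [1]. An algorithm has a small private memory and a large encrypted external memory. The adversary sees the output and the *access pattern*, which is the sequence of external addresses touched, each marked as a read or a write. The contents of external cells are hidden, so a blank cell looks like an occupied one.

As in [1, §2.2], running time is the number of external accesses, and computation in private memory is not charged. A word holds a record, an integer of $O(\log(n+k))$ bits, or a noisy count. We also follow [1] in treating Laplace sampling as exact.

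Two databases are *neighbors* if both have $n$ records and they differ in one record. Write $\mathcal A(D)$ for the pair consisting of the output and the access pattern of $\mathcal A$ on $D$.

**Definition 3.1** ([1]). An algorithm $\mathcal A$ with private memory sublinear in $n$ is *$(\epsilon,\delta)$-obliviously differentially private* (ODP) if, for all neighbors $D,D'$ and every event $E$,

$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta.$$

The definition in [1] is phrased for a set of outputs together with a set of access patterns. We allow all joint events, which includes those.

## 4 An Obliviously Differentially Private Histogram

Let $D$ consist of $n\ge2$ records, each with a type in $\{1,\dots,k\}$. Let $n_i$ be the number of records of type $i$, and put $h(D)=(n_1,\dots,n_k)$. The algorithm must output estimates $\hat n_1,\dots,\hat n_k$.

**Theorem 4.1.** *For every $\epsilon>0$ there is an $(\epsilon,1/n^2)$-ODP histogram algorithm with worst-case running time $O(n\log n/\log\log n+k)$. For every $\theta\in(0,1)$, with probability at least $1-\theta$,*

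$$\max_i|\hat n_i-n_i|\le\frac2\epsilon\log\frac k\theta .$$

Theorem 4.4 of [1] has the same privacy and accuracy, with time $O(\tilde n\log\tilde n/\log\log\tilde n)$ for $\tilde n=\max(n,k\log n/\epsilon)$. It is proved under the assumption $k\le n$ (see the proof of Lemma 4.1 there), and so it follows from Theorem 4.1. We do not need that assumption. The additive $k$ in our bound is the unavoidable cost of writing the output.

**Parameters.** Let $B\ge2$ be the least power of two with $B^2\ge\log_2n$, and let $Z=6B^2$. Let $d\ge0$ be the least integer with $B^{d+2}\ge n$. Then $B^{d+1}\le n$, by minimality if $d\ge1$ and because $B\le n$ if $d=0$. Let $f$ be the random polynomial of §2.2, where $q$ is the least power of two exceeding $\max(n,k)$.

**Tables.** For each *level* $t=0,\dots,d$, cut $D$ into consecutive *blocks* of $B^{t+2}$ records, the last of which may be shorter. A block at level $t\ge1$ consists of at most $B$ blocks at level $t-1$, its *children*. The only block at level $d$ is $D$ itself.

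The *table* of a level-$t$ block consists of $B^t$ *buckets* in external memory, numbered from $0$, with $Z$ cells each. For each type $i$ that occurs $c\ge1$ times in the block, the table stores one pair $(i,c)$ in bucket $f(i)\bmod B^t$. All other cells are blank. A bucket *overflows* if more than $Z$ pairs belong to it.

Level $t$ has $\lceil n/B^{t+2}\rceil B^t\le n/B^2+B^t$ buckets. The total number $M$ of buckets therefore satisfies

$$M\le\frac{(d+1)n}{B^2}+2B^d\le\frac{(d+1+2B)\,n}{B^2}\le2n,\tag{2}$$

where the last step uses $d+1\le\log_2n\le B^2$ and $2B\le B^2$.

**The algorithm.** Buckets are always read and written in full, blanks included.

1. Sample $f$ and keep its $Z$ coefficients in private memory. Read each level-$0$ block, count its types privately, and write its one bucket.

2. For $t=1,\dots,d$, build the table of each level-$t$ block by the following *merge*, once for each $r=0,\dots,B^{t-1}-1$. Read bucket $r$ of every child, add the counts of equal types in private memory, and write the $B$ buckets
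$$r,\quad r+B^{t-1},\quad\dots,\quad r+(B-1)B^{t-1}.$$
A type $i$ belongs to one of these buckets exactly when $f(i)\equiv r\pmod{B^{t-1}}$, so the pairs just read are exactly the ones needed.

3. Insert each type $i=1,\dots,k$ into an external linked list $L_{f(i)\bmod B^d}$. For each $r=0,\dots,B^d-1$, read bucket $r$ of the level-$d$ table and walk through $L_r$. For each $i$ on this list, the bucket gives $n_i$, which is $0$ if $i$ is absent. Write $\hat n_i=n_i+X_i$ to output position $i$, where $X_i$ is a fresh $\mathrm{Lap}(2/\epsilon)$ sample.

If a bucket overflows, abandon the tables, count $D$ naively with $k$ external counters, and again output $\hat n_i=n_i+X_i$. Private memory never holds more than $O(BZ)=O(\log^{3/2}n)$ words.

Call $f$ *good for $D$* if no bucket overflows. We need one lemma.

**Lemma 4.1.** *For every database $D$, the probability that $f$ is not good for $D$ is at most $1/(2n^2)$.*

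*Proof.* Fix a bucket at level $t$. Its block contains at most $B^{t+2}$ distinct types. If the bucket overflows, then some $Z$ of these types all hash to it. By §2.2, this has probability at most

$$\binom{B^{t+2}}{Z}B^{-tZ}\le\frac{B^{2Z}}{Z!}\le\Big(\frac{eB^2}{Z}\Big)^Z=\Big(\frac e6\Big)^Z\le2^{-Z}\le n^{-6}.$$

By (2), the probability that any bucket overflows is at most $2n^{-5}\le1/(2n^2)$. ∎

*Proof of Theorem 4.1.* With or without an overflow, the output is $h(D)+X$, where $X$ is the Laplace vector of §2.1 and is independent of $f$.

*Privacy.* Fix neighbors $D,D'$ and an event $E$. Condition on an $f$ that is good for both databases. The addresses in Steps 1 and 2 are fixed in advance, and those in Step 3 are determined by $f$. So both runs have the same access pattern $s_f$, whatever the noise.

Since $\|h(D)-h(D')\|_1\le2$, we may apply (1) to the set $O=\{y:(y,s_f)\in E\}$. This gives

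$$\Pr[\mathcal A(D)\in E\mid f]\le e^\epsilon\Pr[\mathcal A(D')\in E\mid f].$$

By Lemma 4.1, the remaining choices of $f$ have total probability at most $1/n^2$. Averaging over $f$ yields

$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\frac1{n^2}.$$

*Accuracy.* Each error $|\hat n_i-n_i|=|X_i|$ exceeds $\frac2\epsilon\log\frac k\theta$ with probability $\theta/k$. A union bound over the $k$ types gives the claim.

*Running time.* Each bucket is written at most once and read at most once. The input, the lists, the output and the naive fallback cost $O(n+k)$ further accesses. By (2), the total is

$$O(MZ+n+k)=O\big((d+B)\,n+k\big).$$

Finally, $B=\Theta(\sqrt{\log n})$ and $d\le\log n/\log B$, so $d+B=O(\log n/\log\log n)$. ∎

## A Logarithmic Private Memory

Theorem 4.1 also holds with $O(Z)=O(\log n)$ words of private memory. Only the merge in Step 2 uses more than this. It is therefore enough to perform a merge with $O(Z)$ private words and a fixed sequence of $O(BZ)$ accesses. We use a three-pass sort in the style of columnsort [7, 14], together with the labeling of blanks from [3, §4.1].

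**Lemma A.1.** *An array of $BZ$ cells can be sorted with $O(Z)$ private words and a fixed sequence of $O(BZ)$ accesses.*

*Proof.* Number the positions from $0$, and cut the array into $B$ *rows* of $Z$ consecutive cells. Make three passes, doing each small sort in private memory.

1. Sort each row.
2. For each residue class modulo $B$, sort the $Z$ cells whose positions lie in that class.
3. For $j=0,\dots,B-2$ in order, sort rows $j$ and $j+1$ together.

These operations commute with thresholding the keys, so it suffices to check keys in $\{0,1\}$. After the first pass, the zeros in each row are consecutive. Each row thus contributes the same number of zeros to every residue class, up to a difference of one. So for some $a$, every class contains between $a$ and $a+B$ zeros.

After the second pass, all positions below $aB$ hold $0$, and all positions from $(a+B)B$ onward hold $1$. The at most $B^2\le Z$ positions in between lie within two adjacent rows. All earlier rows are zero and all later rows are one. The third pass preserves this property and sorts those two rows together, after which the array stays sorted. ∎

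A merge now proceeds as follows. Every scan reads and rewrites all cells.

1. Copy the input buckets into a scratch array, pad it with blanks to $BZ$ cells, and sort by type with blanks last.
2. Scan adjacent cells from left to right. Whenever two hold the same type, add the left count to the right count and blank the left cell.
3. In another scan, label each pair with the index $j$ of its destination bucket $r+jB^{t-1}$. Keep the number $c_j$ of pairs labeled $j$ in a private counter. If some $c_j>Z$, report an overflow.
4. There are now $\sum_j(Z-c_j)$ blanks. In one more scan, give label $j$ to exactly $Z-c_j$ of them.
5. Sort by label, and copy row $j$ to bucket $r+jB^{t-1}$.

Unless a bucket overflows, the accesses are fixed and cost $O(Z)$ per output bucket. The proof of Theorem 4.1 therefore applies with the same bounds.
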